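# Optimal Time–Memory Tradeoffs for Faithful Shapley Interactions and the Möbius Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-train sweep computes the Faithful Shapley Interaction (FSI) scores of a $d$-player game in $2^d\,\mathrm{poly}(d)$ time, using more than $2^d$ words of memory. We determine how the time must grow when only $M$ words are available. At full order, where FSI is the Möbius transform, we give a new algorithm and a matching unconditional lower bound for **every** $M$. Polynomial memory forces time $3^d$, while memory $2^{d/2}$ allows about $2.32^d$ and no less. The algorithm is exponentially faster than the split transform of Björklund, Husfeldt, Kaski and Koivisto at every intermediate memory exponent. For every order $\ell\le d/2$, with $N$ scores to report, the optimal time is $2^d(1+N/M)$. The same law holds for every cardinal interaction index with positive weights. All of these bounds are tight up to factors polynomial in $d$, and the lower bounds apply to adaptive randomized algorithms, even on Boolean games.

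## 1 Introduction

Interaction indices explain a prediction by assigning scores to groups of features. The Faithful Shapley Interaction index [2] takes these scores from the best surrogate of order $\ell$. At $\ell=d$ it becomes the Möbius transform, which is also a basic tool of exact exponential-time algorithms.

Memory is a main obstacle to computing these scores exactly. Kim and Lee [1] showed that FSI is a Matrix Product Operator (MPO) of bond dimension $O(\ell d)$. Their algorithm, TT-FSI, stores the operator in polynomial space, but its sweep holds $O(\ell d\,2^d)$ intermediate numbers. It is not evident that so much is needed. Coalition values can be regenerated by calling the model, and scores can be ranked or aggregated as they appear.

Can the speed of the sweep be kept with little memory, and if not, what does less memory cost? For the Möbius transform, Yates's algorithm [5] takes time and space about $2^d$, and direct summation takes time $3^d$ in polynomial space. The split transform [6] interpolates between them, with time $3^{d-k}2^k$ in space $2^k$. To our knowledge this was the best tradeoff for arbitrary inputs, and no lower bound excluded time $2^d\,\mathrm{poly}(d)$ in polynomial space.

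**Our Approach.** A sweep performed depth-first needs memory only for the outputs it is asked to produce. The algorithmic problem is therefore to group the outputs into batches that depend on few inputs. For the Möbius transform, we batch together the subsets of a slightly larger set. We then show that no algorithm can do much better, by bounding the rank that a batch of rows retains after the queried columns are deleted.

**Contributions.**

1. **Möbius transform.** We find its time–memory complexity at every memory size (Theorem 1). The algorithm also improves the tradeoff of [6] for set-partition sums and the Tutte polynomial.
2. **Faithful interactions.** We find the complexity of FSI for all $\ell\le d/2$ and all $M$, and for $\ell>d/2$ at both small and large $M$ (Theorems 1 and 2). For $\ell\le d/3$ and long enough words, the number of model evaluations is determined up to an absolute constant.
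3. **Other indices.** We prove the same tight law for every cardinal index with positive weights (Theorem 3).

## 2 Background

### 2.1 Cooperative Games and the Möbius Transform

A game is a function $v:2^{[d]}\to\mathbb R$. We do not normalize $v(\emptyset)$. Its Möbius transform is
$$a(S)=(\mu v)(S)=\sum_{X\subseteq S}(-1)^{|S|-|X|}v(X).$$
The zeta transform is the same sum without signs. The two matrices differ only by signs of rows and columns, and our results apply to both. Throughout, $d$ exceeds a suitable absolute constant, $1\le\ell\le d$, and $\log$ has base 2.

### 2.2 Shapley Interaction Indices

**Closed-Form Solution.** By Theorem 19 of [2], the order-$\ell$ FSI score of a set $S$ of size $s\le\ell$ is
$$(Fv)(S)=\sum_{T\supseteq S}w(s,|T|)\,a(T).\tag{1}$$
Here $w(s,s)=1$, $w(s,t)=0$ for $s<t\le\ell$, and
$$w(s,t)=(-1)^{\ell-s}\frac{s}{\ell+s}\binom{\ell}{s}\frac{\binom{t-1}{\ell}}{\binom{t+\ell-1}{\ell+s}}\qquad(t>\ell).\tag{2}$$
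The terms with $|T|>\ell$ form the *correction*. There are $N_\ell=\sum_{s\le\ell}\binom ds$ scores, and the correction involves $K_\ell=2^d-N_\ell$ Möbius coefficients.

A *cardinal index* of size $s$, with weights $p(0),\dots,p(d-s)$, assigns to each $s$-set $S$ the score
$$I_S(v)=\sum_{X\subseteq[d]}(-1)^{|S\setminus X|}\,p(|X\setminus S|)\,v(X).\tag{3}$$
The weights are positive for the Shapley and Banzhaf interaction indices [3], and for the top order of the Shapley–Taylor index [4] and of FSI.

### 2.3 Tensor Trains and Bounded Memory

An MPO on $n$ sites with bond dimension $D$ is a matrix of the form
$$A[\sigma,x]=G^{(1)}[\sigma_1,x_1]\cdots G^{(n)}[\sigma_n,x_n],\qquad \sigma,x\in\{0,1\}^n.$$
The factors have size at most $D\times D$, the first being a row and the last a column. The Möbius matrix has $D=1$, and $F$ has $D=O(\ell d)$ [1]. The index (3) has $D=O(d)$, since it suffices to count $|X\setminus S|$.

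**Computational Model.** Game values are $\beta$-bit integers, for any $\beta\ge1$, and a *word* is $\beta$ bits. An algorithm queries values $v(X)$ adaptively and pays again for repeated queries. It writes each pair (set, exact score) once, in any order, to a write-only stream. It has *memory $M$*, an integer $M\ge1$, if it retains at most $M$ words between queries. On every game, all its outputs must be correct with probability at least $2/3$.

Our lower bounds count only the worst-case number $Q$ of queries. They allow unlimited computation between queries, a free clock and a free random string. Formally, an algorithm is a distribution over layered branching programs of width $2^{\beta M}$. Truncation extends the bounds to the expected cost of zero-error algorithms.

The notation $O^*$ hides a fixed polynomial in $d$. A problem has **complexity $\Theta^*(T(M))$** if both of the following hold:

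- every algorithm with memory $M$ makes at least $T(M)/d^{O(1)}$ queries;
- some zero-error algorithm uses $O^*(M)$ words and an expected $O^*(T(M))$ operations on numbers of $\beta+\mathrm{poly}(d)$ bits.

## 3 Related Work

**Efficient Computation.** Exact Shapley values are tractable when the model itself is a tensor train [18]. Uribarri and Matakos [19] bound the number of distinct evaluations needed for games of low order, with no restriction on memory. Working space for tree explainers is studied in [20]. We treat arbitrary games, where lack of memory forces evaluations to be repeated.

**Fast Subset Transforms.** The split transform [6] is the closest earlier algorithm. The trimmed [7] and linear-space [8] transforms save resources when the relevant set families are small, and our depth-first sweep is an elementary relative of these. Covering a search space by small subproblems is a familiar way to exchange space for time [22]. Our algorithm also uses Valiant–Vazirani isolation [15] and the Greene–Kleitman chains [16].

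**Time–Space Lower Bounds.** We use the method of Borodin and Cook [9] in Abrahamson's form for linear maps [10]. Beame, Kornerup and Whitmeyer [11] extended it to quantum algorithms. These works treat matrices such as random and Fourier matrices, and our part is to establish the rank properties of interaction operators. For the Möbius matrix, we use the footprint argument [13] that underlies the generalized Hamming weights of Reed–Muller codes [12].

**Relation to TT-FSI.** Kim and Lee distinguish the storage of the operator from the storage needed to apply it, and they make the former polynomial. We study the latter. Their MPO supplies one of our upper bounds. The dependence on cardinalities that makes their MPO small also drives one of our lower bounds (Lemma 10).

## 4 Method

### 4.1 Overview

For $s\ge d/2$, let $r_s(M)$ be the largest $r\in\{0,\dots,d-s\}$ with $\binom{s+r}{r}\le M$. Define
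$$\Phi_\ell(M)=\max_{d/2\le s\le\ell}\ \binom ds\,\frac{2^{s+r}}{\binom{s+r}{r}},\qquad r=r_s(M).\tag{4}$$

**Theorem 1 (Möbius transform and high orders).** *For every $M\ge1$, the Möbius transform has complexity $\Theta^*(\Phi_d(M))$. More generally, if $\ell>d/2$ and $M\ge K_\ell$, then order-$\ell$ FSI has complexity $\Theta^*(\Phi_\ell(M))$.*

**Theorem 2 (Low orders or small memory).**

*(a) If $\ell\le d/2$, or if $M\le4^{d-\ell}/(8(d+1)^6)$, then order-$\ell$ FSI has complexity*
$$\Theta^*\big(2^d(1+N_\ell/M)\big).$$

*(b) For all $\ell$ and $M$, with an absolute implied constant,*
$$Q=\Omega\left(2^d\Big(1+\frac{\binom d\ell}{M+d}\Big)\right).$$
*If $\ell\le d/3$, $M\ge d$ and $\beta\ge d\log d$, this number of queries also suffices, up to an absolute constant.*

**Theorem 3 (Positive weights).** *Let a cardinal index of size $s$ have positive rational weights of polynomial bit length. Computing all its scores has complexity $\Theta^*\big(2^d(1+\binom ds/M)\big)$.*

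These results answer the first question of the introduction at every order.

**Corollary 4.** *For any $\ell=\ell(d)$, computing FSI with $2^{d+o(d)}$ queries requires $N_\ell\,2^{-o(d)}$ words. With $O^*(N_\ell)$ words, time $O^*(2^d)$ is achievable.*

**Roadmap.** We describe the sweep (§4.2), the choice of batches (§4.3) and the rank bounds (§4.4), and then compare complexities (§4.5). Proofs are in Appendix A.

### 4.2 Depth-First MPO Contraction

The sweep of [1] keeps all input suffixes and all output prefixes at once. We visit the suffixes one at a time and keep only the prefixes of the requested outputs.

**Lemma 5 (One batch).** *Let $A$ be an MPO on $n$ sites with bond dimension $D$, and let $R$ be any set of rows. The entries $(Av)(\sigma)$, $\sigma\in R$, can be computed with $2^n$ queries, $O(nD^22^n)$ arithmetic operations and $O(nD|R|)$ stored numbers besides the cores.*

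Arbitrary batches of $M$ rows now give the upper bounds in Theorems 2(a) and 3.

### 4.3 Covering Algorithm for the Möbius Transform

**Intuition: Why Share a Superset?** One coefficient of size $s$ requires $2^s$ values. Reading all subsets of a set $W$ of size $s+r$ costs a factor $2^r$ more, but yields $\binom{s+r}{r}$ coefficients. This explains the ratio in (4). We need a near-minimal collection of sets $W$ that covers every $s$-set, and each $s$-set must be assigned to exactly one of them. There is no room to store either the collection or the assignment.

**Formal Construction.** Fix $s\ge d/2$ and $r=r_s(M)$. Each $s$-set has $n=\binom{d-s}{r}$ supersets of size $s+r$. Choose $m$ with $2n\le2^m<4n$. Draw $L=4(d+2)$ independent maps
$$h_i(W)=c_{i,0}+\sum_{j\in W}c_{i,j},$$
with all $c_{i,j}$ uniform in $\mathbb F_2^m$.

A pair $(i,W)$ is *selected* if $|W|=s+r$ and $h_i(W)=0$. Let $\nu_i(S)$ be the number of $W\supseteq S$ with $(i,W)$ selected. A selected pair $(i,W)$ *owns* an $s$-set $S\subseteq W$ if $i$ is the least index with $\nu_i(S)=1$. Each set has at most one owner. Call the draw *good* if every $s$-set has an owner and at most $4L\binom ds/\binom{s+r}{r}$ pairs are selected.

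**Lemma 6 (Implicit covering).** *A draw is good with probability at least $1/2$. The sets owned by a given selected pair can be listed in time and space $O^*\big(\binom{s+r}{r}\big)$.*

For smaller sets we use the partition of $2^{[d]}$ into symmetric chains from [16]. Every chain contains exactly one set of size $\lceil d/2\rceil$, and can be listed from that set in polynomial time.

**Algorithm 1 (Covering sweep).** For $s=\lceil d/2\rceil,\dots,d$:

1. Draw $h_1,\dots,h_L$ until the draw is good. To test a draw, count the selected pairs. If there are few enough, check that they own $\binom ds$ sets in total.
2. Scan all pairs $(i,W)$. For each selected pair:
   - Let $R$ be the family of sets it owns.
   - If $s=\lceil d/2\rceil$, add to $R$ the smaller members of their chains.
   - Apply Lemma 5 to the subsets of $W$, and output $a(S)$ for all $S\in R$.

### 4.4 Lower Bounds from Rank

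Write $A[R,\overline H]$ for the submatrix with rows $R$ and with the columns in $H$ deleted. If its rank exceeds the memory, then queries to $H$ cannot supply the outputs $R$. The following form of this principle is due to [9, 10].

**Lemma 7 (Rank criterion).** *Let $A$ have $N\le2^d$ rows, and let $1\le k\le N$ and $h\ge1$ be integers. Suppose that $\operatorname{rank}A[R,\overline H]\ge M+d+1$ whenever $|R|=k$ and $|H|\le h$. Then computing $Av$ with memory $M$ requires $Q\ge hN/(2k)$.*

The first rank bound shows that the batches of §4.3 are essentially the best possible.

**Lemma 8 (Möbius rows).** *Let $s\ge d/2$ and $0\le r\le d-s$, and let $R$ be a family of $s$-sets. If $|H|<2^{s+r-1}$, then over any field*
$$\operatorname{rank}\mu[R,\overline H]>|R|-\binom{s+r}{r}.$$

The top-order rows of FSI keep a constant fraction of their rank even when half of the game is known.

**Lemma 9 (Top-order rows).** *There is an absolute constant $c>0$ such that, for every family $R$ of $\ell$-sets and every $H$ with $|H|\le2^{d-1}$,*
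$$\operatorname{rank}F[R,\overline H]\ge c|R|.$$

The last bound applies to general matrices whose entries depend on the size of an intersection.

**Lemma 10 (Cardinality kernels).** *Let $g_0$ be a function on $\{0,\dots,u\}$, and define $g_{b+1}(j)=g_b(j)-g_b(j+1)$ for $0\le j<u-b$. Let $0\le\lambda\le u$, and suppose that no $g_b$ with $b<\lambda$ has two consecutive zeros. Put $A[U,X]=g_0(|U\cap X|)$ for $u$-sets $U\subseteq[d]$ and all $X\subseteq[d]$.*

*Let $R$ consist of $k>(d+1)^2$ rows, where $k\le4^\lambda$ or $\lambda=u$. If $|H|\le2^d/(4(d+1)^4)$, then*
$$\operatorname{rank}A[R,\overline H]\ge\frac{k}{4(d+1)^5}.$$

**Lemma 11 (Lower-order rows).** *Let $1\le s\le\ell<d$. Up to column signs, the size-$s$ rows of $F$ satisfy the kernel hypothesis of Lemma 10, with $U=[d]\setminus S$ and $\lambda=d-\ell$.*

### 4.5 Complexity Analysis

| Method | Range | Time | Memory |
|---|---|---|---|
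| TT-FSI [1] | any $\ell$ | $O(\ell^2d^32^d)$ | $O(\ell d\,2^d)$ |
| Split transform [6] | $\ell=d$ | $O^*(3^d/M^{\log(3/2)})$ | $O^*(M)$ |
| Theorem 1 | $\ell=d$ | $\Theta^*(\Phi_d(M))$ | $O^*(M)$ |
| Theorem 2 | $\ell\le d/2$ | $\Theta^*(2^d(1+N_\ell/M))$ | $O^*(M)$ |

*Table 1: Exact computation, for $1\le M\le2^d$.*

**Polynomial Memory.** We have $3^d/((d+1)M)\le\Phi_d(M)\le3^d$. Direct summation is therefore optimal for the Möbius transform in polynomial memory, up to polynomial factors. Theorem 2(a) gives $\Theta^*(4^d)$ for $d/2\le\ell\le d-\omega(\log d)$. In polynomial memory, FSI of order $d/2$ is thus exponentially harder than FSI of order $d$.

**Exponential Memory.** Let $\mathsf h$ be the binary entropy function. For $\alpha\in[1/2,1]$ and $\sigma\in[0,1]$, let $y$ be the largest number in $[\alpha,1]$ with $y\,\mathsf h(\alpha/y)\le\sigma$. Stirling's formula gives $\Phi_d(2^{\sigma d})=2^{(\tau(\sigma)+o(1))d}$, where
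$$\tau(\sigma)=\max_{1/2\le\alpha\le1}\big[\mathsf h(\alpha)+y-y\,\mathsf h(\alpha/y)\big].\tag{5}$$

**Lemma 12 (Strict improvement).** *For $0<\sigma<1$, we have $1<\tau(\sigma)<(1-\sigma)\log3+\sigma$.*

The expression on the right is the exponent of the split transform.

## 5 Consequences

Table 2 evaluates (5) numerically. No proof depends on these values.

| Memory exponent $\sigma$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Split transform | 3 | 2.71 | 2.45 | 2.21 | 2.08 | 2 |
| Optimum | 3 | **2.61** | **2.32** | **2.11** | **2.03** | 2 |

*Table 2: The rounded base $C$ of the time $C^{d+o(d)}$ for the Möbius transform with memory $2^{\sigma d}$.*

**Set Partitions.** Let $f$ be an efficiently computable set function whose values are integer polynomials in one variable, of polynomial degree and bit length. For $k\le d+1$, the sum of $f(U_1)\cdots f(U_k)$ over ordered partitions of $[d]$ into possibly empty blocks equals
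$$[z^d]\sum_{X\subseteq[d]}(-1)^{d-|X|}\Big(\sum_{Y\subseteq X}f(Y)z^{|Y|}\Big)^k$$
[6, §3.3]. This formula uses each zeta value once, in any order. Algorithm 1 only adds and subtracts input values, so it evaluates the sum in expected time $O^*(\Phi_d(M))$ and space $O^*(M)$.

By the reduction in [6, §3], the same bounds hold for the Tutte polynomial of a graph with $d$ vertices and polynomially many edges. This improves Theorem 1(c) of [6] at every intermediate exponent. We claim no optimality for these applications, and methods based on fast matrix multiplication [21] may be better at particular memory sizes.

**Quantum Algorithms.** Theorem 3.1 of [11] has the following special case. Let an $N\times n$ matrix, $N\le n$, be such that any $k$ rows keep rank at least $ck$ after any $h$ columns are deleted. If $2^\beta\le n^n$ and $M<cN/42$, then a bounded-error quantum circuit applying the matrix with $\beta M$ qubits needs $\Omega(Nh/M)$ queries. By Lemma 9, FSI needs $\Omega\big(2^d\binom d\ell/M\big)$ quantum queries in this range, the same as the classical bound.

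## 6 Conclusion

The FSI operator has a polynomial-size description, yet applying it in near-linear time requires nearly enough memory to hold its output. Below that size, the optimal time follows (4) for the Möbius transform and is inversely proportional to memory for all orders up to $d/2$.

**Limitations and Future Work.** For $d/2<\ell<d$, we have not determined the complexity when $M$ lies between roughly $4^{d-\ell}$ and $K_\ell$. The lower bounds concern black-box games and algorithms that report every score exactly to a write-only stream. They do not cover finding only the largest score. Algorithm 1 uses randomness to find its covering, and an equally efficient deterministic construction would be useful.

## Appendix A: Proofs

### A.1 The Sweep and the Covering

**Proof of Lemma 5.** Store $R$ in a trie, and let $R_k$ be its set of prefixes of length $k$. For $\sigma\in R_k$ and $y\in\{0,1\}^{n-k}$, define the row vector
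$$Z_y[\sigma]=\sum_{x\in\{0,1\}^k}v(x,y)\,G^{(1)}[\sigma_1,x_1]\cdots G^{(k)}[\sigma_k,x_k].$$
For $k=0$ this is one query, and for $k=n$ it is the answer. Moreover,
$$Z_y[\sigma]=\sum_{t\in\{0,1\}}Z_{(t,y)}[\sigma_1,\dots,\sigma_{k-1}]\,G^{(k)}[\sigma_k,t].$$
Evaluate this recursion depth-first. At most two tables per level are stored, each with at most $D|R|$ entries. Level $k$ has $2^{n-k}$ calls, each costing $O(D^2|R_k|)=O(D^22^k)$. ∎

The numbers involved are short. Each $(2d)!\,w(s,t)$ is an integer of $O(d\log d)$ bits, and the MPO of [1] applies these weights only in its last core.

**Proof of Lemma 6.** The values of each $h_i$ are uniform and pairwise independent. Put $\theta=n2^{-m}\in(1/4,1/2]$. For each $s$-set $S$,
$$\Pr[\nu_i(S)=1]\ge n2^{-m}-n(n-1)2^{-2m}\ge\theta(1-\theta)\ge\tfrac3{16}.$$
Some set lacks an owner with probability at most $2^d(13/16)^L\le1/4$. The expected number of selected pairs is at most
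$$L\binom d{s+r}\Big/n=L\binom ds\Big/\binom{s+r}{r}.$$
By Markov's inequality, there are too many with probability at most $1/4$.

To list the sets owned by a pair with second entry $W$, it suffices to find $\nu_i(W\setminus B)$ for all $i\le L$ and all $r$-sets $B\subseteq W$. Fix $i$, and write $c(Y)=\sum_{j\in Y}c_{i,j}$. By adding one element at a time, compute the table
$$t[j,z]=\#\{Y\subseteq[d]\setminus W:\ |Y|=j,\ c(Y)=z\}.$$
This takes time and space $O^*(2^m)$. Since $s\ge d/2$, we have $2^m<4\binom{d-s}{r}\le4\binom{s+r}{r}$.

A superset of $W\setminus B$ of size $s+r$ has a unique form $(W\setminus B')\cup Y$, where $B'\subseteq B$, $Y\subseteq[d]\setminus W$ and $|Y|=|B'|$. Its hash is $h_i(W)+c(B')+c(Y)$. Hence
$$\nu_i(W\setminus B)=\sum_{B'\subseteq B}t\big[\,|B'|,\ h_i(W)+c(B')\,\big].$$
This is a zeta transform on the down-closed family $\{B\subseteq W:|B|\le r\}$. Yates's updates, which add the entry at $B\setminus\{j\}$ to the entry at $B$, stay inside this family. Because $r\le s$, it has at most $(r+1)\binom{s+r}{r}$ members. ∎

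### A.2 The Rank Criterion

**Proof of Lemma 7.** Let $J=\lfloor N/k\rfloor$, and suppose $Q\le hJ$. Draw $v$ uniformly at random. Fix the random string so that the algorithm succeeds with probability at least $2/3$ over $v$. Divide the computation into $J$ blocks of at most $h$ queries. On a successful run, some block outputs $k$ distinct correct entries.

Fix a block and a starting state, and run the block from that state on the random $v$. This is a decision tree of depth at most $h$. Consider a leaf whose path outputs at least $k$ distinct entries. Conditioned on this leaf, the unqueried values are independent and uniform. Correctness of the first $k$ entries imposes on them a linear system of rank at least $M+d+1$. Such a system holds with probability at most $2^{-\beta(M+d+1)}$.

A union bound over blocks and states bounds the success probability by $J\,2^{-\beta(d+1)}\le1/2$, a contradiction. Thus $Q>hJ\ge hN/(2k)$. ∎

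We also use a simpler fact:
$$\text{if some row has no zero entry, then }Q\ge2^d.\tag{6}$$
Indeed, when one value is left unqueried, that output is correct on a uniform game with probability at most $1/2$.

### A.3 Möbius Rows

We first recall the footprint argument [13]. Order the subsets $B$ of $[d]$ by $\sum_{j\in B}2^j$. Given a family $\mathcal Z\subseteq2^{[d]}$, let $e_B$ be the function $Z\mapsto\mathbf 1[B\subseteq Z]$ on $\mathcal Z$. Call $B$ *standard* for $\mathcal Z$ if $e_B$ is not in the span of the earlier functions.

**Fact.** *The standard sets form a down-closed family of size $|\mathcal Z|$, and their functions are linearly independent.*

The functions $e_B$ span all functions on $\mathcal Z$, so the standard ones form a basis. Suppose $e_B=\sum_{B'<B}c_{B'}e_{B'}$ and $j\notin B$. Multiplying by $e_{\{j\}}$ expresses $e_{B\cup\{j\}}$ through the functions of the earlier sets $B'\cup\{j\}$. Hence supersets of nonstandard sets are nonstandard, which proves the Fact.

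**Proof of Lemma 8.** Let $\mathcal Z=\{[d]\setminus X:X\notin H\}$. Exactly $|H|$ sets are nonstandard for $\mathcal Z$. Up to row and column signs, row $S$ of $\mu[R,\overline H]$ is $e_{[d]\setminus S}$.

Suppose the rank is at most $|R|-\binom{s+r}{r}$. Then at least $\binom{s+r}{s}$ members of $R$ have nonstandard complements. By the Fact, all subsets of these members have nonstandard complements too.

The Kruskal–Katona theorem [14] says that any $\binom{s+r}{s}$ distinct $s$-sets together contain at least $\binom{s+r}{i}$ sets of each size $i\le s$. Since $r\le s$, we obtain
$$|H|\ge\sum_{i\le s}\binom{s+r}{i}\ge2^{s+r-1},$$
contrary to the hypothesis. ∎

### A.4 Top-Order Rows

**Proof of Lemma 9.** Let $\mathsf B$ be the beta function. Formula (2) gives $w(\ell,t)=\mathsf B(t,\ell)/\mathsf B(\ell,\ell)$, and this also holds at $t=\ell$. Put $A=\mathsf B(\ell,\ell)F$. For $|S|=\ell$ and $j=|X\setminus S|$, summing (1) under the beta integral gives
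$$A[S,X]=(-1)^{|S\setminus X|}\,\mathsf B(\ell+j,\,d-j)=\int_0^1\pi_p(X)\prod_{i\in S}(x_i-p)\,\frac{dp}{p(1-p)}.\tag{7}$$
Here $x$ is the indicator vector of $X$, and $\pi_p(X)=p^{|X|}(1-p)^{d-|X|}$.

We use the estimate $\mathsf B(z,z)=\Theta(4^{-z}/\sqrt z)$ for $z\ge1$. By log-convexity of $\Gamma$,
$$|A[S,X]|\ge\mathsf B\big(\tfrac{d+\ell}2,\tfrac{d+\ell}2\big)=\Omega\big(2^{-d-\ell}/\sqrt d\big).\tag{8}$$

Let $\mathcal Y$ consist of the sets $X\notin H$ with $\big||X|-d/2\big|\le\sqrt d$. Chebyshev's inequality gives $|\mathcal Y|\ge2^{d-2}$. With $\eta=\sqrt d/2$, each $X\in\mathcal Y$ satisfies
$$\sqrt{\pi_p(X)}\le(p(1-p))^{d/4}\left[\Big(\frac p{1-p}\Big)^{\eta}+\Big(\frac{1-p}p\Big)^{\eta}\right].$$
For fixed $p$, the matrix with entries $\sqrt{\pi_p(X)}\prod_{i\in S}(x_i-p)$, taken over all $X$, has orthogonal rows of norm $(p(1-p))^{\ell/2}$. Put $z=d/4+\ell/2$. The triangle inequality in (7) now bounds the operator norm:
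$$\|A[R,\mathcal Y]\|\le2\,\mathsf B(z+\eta,z-\eta).$$

For $d\ge16$ we have $\eta\le z/2$ and $\eta^2\le z$. Since $(\ln\Gamma)''(t)\le2/t$ for $t\ge1$, it follows that $\mathsf B(z+\eta,z-\eta)\le e^4\,\mathsf B(z,z)$. Therefore
$$\|A[R,\mathcal Y]\|=O\big(2^{-d/2-\ell}/\sqrt d\big).\tag{9}$$
The rank is at least the squared Frobenius norm divided by the squared operator norm. By (8) and (9), it is $\Omega(|R|\,|\mathcal Y|\,2^{-d})=\Omega(|R|)$. ∎

Inequality (8) also shows that (6) applies to FSI of every order.

### A.5 Cardinality Kernels

**Proof of Lemma 10.** Write $\bar d=d+1$. We exhibit a small family of columns that has large rank and mostly avoids $H$.

*Step 1: a down-closed family.* Let $\Delta_0$ be the family of standard sets for $R$, and let $\Delta=\{B\in\Delta_0:|B|\le\lambda\}$. If $\lambda=u$, then $\Delta=\Delta_0$.

Otherwise $k\le4^\lambda$. Since $\Delta_0$ is down-closed, $\sum_{B\in\Delta_0}|B|$ counts the hypercube edges inside it. Any $k$ vertices span at most $\frac k2\log k$ edges [17], so the mean size in $\Delta_0$ is at most $\lambda$. Markov's inequality gives $|\Delta|\ge k/(\lambda+1)$.

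In both cases $|\Delta|\ge k/\bar d>\bar d$. Choose $b$ so that $\Delta$ has at least $|\Delta|/\bar d$ members of size $b$. Then $1\le b\le\lambda$.

*Step 2: a translate.* By averaging, there is $Y\subseteq[d]$ such that the family of symmetric differences $\mathcal C=\{Y\triangle B:B\in\Delta\}$ satisfies
$$|\mathcal C\cap H|\le\frac{|\Delta|\,|H|}{2^d}\le\frac{|\Delta|}{4\bar d^{\,4}}.\tag{10}$$
For $B\in\Delta$ and $C\subseteq B$, the set $(Y\setminus B)\cup C$ lies in $\mathcal C$, because $\Delta$ is down-closed. The span of the columns in $\mathcal C$ therefore contains
$$\sum_{C\subseteq B}(-1)^{|C|}A[U,(Y\setminus B)\cup C]=\mathbf 1[B\subseteq U]\;g_{|B|}\big(|U\cap Y|-|B\cap Y|\big).\tag{11}$$
To check (11), note that an element of $B\setminus U$ cancels the terms in pairs. When $B\subseteq U$, the sum is the iterated difference defining $g_{|B|}$.

*Step 3: a block with a nonzero multiplier.* Split the inclusion matrix $E[U,B]=\mathbf 1[B\subseteq U]$ on $R\times\Delta$ into blocks. Block $E_{j,b',i}$ has the rows with $|U\cap Y|=j$ and the columns with $|B|=b'$ and $|B\cap Y|=i$. On this block, (11) equals $g_{b'}(j-i)E_{j,b',i}$.

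The columns of $E$ are independent. Hence, for some $j$ and $i$,
$$\operatorname{rank}E_{j,b,i}\ge|\Delta|/\bar d^{\,3}.$$
This block is nonzero, so $0\le j-i\le u-b$. If $g_b(j-i)\ne0$, then $A[R,\mathcal C]$ has at least this rank.

Suppose instead that $g_b(j-i)=0$. Then $g_{b-1}(j-i)=g_{b-1}(j-i+1)$, and the hypothesis makes both nonzero. Each column $e_B$ of the block equals $e_{\{t\}}e_{B\setminus\{t\}}$ for any $t\in B$. The second factor is a column of $E_{j,b-1,i}$ or of $E_{j,b-1,i-1}$. There are $d$ possible first factors, so
$$\operatorname{rank}E_{j,b,i}\le d\,\big(\operatorname{rank}E_{j,b-1,i}+\operatorname{rank}E_{j,b-1,i-1}\big).$$
Both blocks on the right have nonzero multipliers in (11).

In either case, $\operatorname{rank}A[R,\mathcal C]\ge|\Delta|/(2\bar d^{\,4})$. By (10), deleting $H$ leaves rank at least $|\Delta|/(4\bar d^{\,4})\ge k/(4\bar d^{\,5})$. ∎

**Proof of Lemma 11.** For $0\le z\le n-s$, define
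$$f_n(z)=\sum_{m=0}^z(-1)^m\binom zm w(s,n-m).$$
Let $U=[d]\setminus S$ and $u=d-s$. Expanding (1) gives
$$F[S,X]=\sum_{T\supseteq S\cup X}(-1)^{|T|-|X|}w(s,|T|)=(-1)^{d-|X|}f_d(u-|U\cap X|).$$
So take $g_0(j)=f_d(u-j)$. Pascal's rule gives $g_b(j)=(-1)^bf_{d-b}(u-b-j)$. It remains to show that $f=f_n$ has no two consecutive zeros when $n>\ell$.

For all $t\ge s$,
$$(t^2-\ell^2)\,w(s,t+1)=t(t-s)\,w(s,t).$$
For $t>\ell$ this follows from (2), and for $t\le\ell$ both sides vanish. Put
$$\gamma_m=(-1)^mw(s,n-m),\qquad P_0(m)=(n-1-m)^2-\ell^2,\qquad P_1(m)=(n-1-m)(n-1-s-m).$$
Then $P_0(m)\gamma_m+P_1(m)\gamma_{m+1}=0$ for $0\le m<n-s$.

Consider the difference operator
$$\mathcal Lf(z)=P_1(z)\big(f(z+1)-f(z)\big)-z(z-1+s)\big(f(z)-f(z-1)\big)+P_0(0)f(z),$$
whose middle term is absent at $z=0$. We have $z\big[\binom zm-\binom{z-1}m\big]=m\binom zm$ and
$$\big(P_1(z)-P_1(m-1)\big)\binom z{m-1}=m(z+m+1-2n+s)\binom zm.$$
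Together these give
$$\mathcal L\binom zm=P_0(m)\binom zm+P_1(m-1)\binom z{m-1}.$$
Summing against $\gamma_m$ shows that $\mathcal Lf(z)=0$ for $0\le z<n-s$.

The coefficient of $f(z-1)$ in $\mathcal Lf(z)$ is $z(z-1+s)$, which is nonzero for $z\ge1$. Two consecutive zeros would thus propagate downward and force $f(0)=0$. But $f(0)=w(s,n)\ne0$, since $s\ge1$ and $n>\ell$. ∎

### A.6 Main Theorems

We record two properties of (4). First, $2^{s+r}/\binom{s+r}{r}$ is nonincreasing in $r$ for $r\le s$. Each term of (4) is therefore nonincreasing in $M$ and at least $2^d$, with equality when $r=d-s$. Second, the maximality of $r=r_s(M)$ gives
$$r<d-s\quad\Longrightarrow\quad\binom{s+r}{r}>\frac Md.\tag{12}$$

**Proof of Theorem 1.** *Upper bound.* First let $\ell=d$. Algorithm 1 outputs every set exactly once. Each batch contains at most $(d+1)M$ subsets of $W$, so by Lemmas 5 and 6 it uses time $O^*(2^{s+r})$ and memory $O^*(M)$. Level $s$ has $O^*\big(\binom ds/\binom{s+r}{r}\big)$ batches. Scanning costs $O^*(2^d)$, and at most two draws per level are tested in expectation. The total is $O^*(\Phi_d(M))$.

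For $\ell<d$, first compute and store the $K_\ell\le M$ coefficients $a(T)$ with $|T|>\ell$, using Lemma 5. Then run Algorithm 1 for $s\le\ell$. For each batch and each output size $s'$, form the dictionary
$$\psi_{s'}(X)=\sum_{|T|>\ell,\ T\cap W=X}w(s',|T|)\,a(T),$$
which has at most $K_\ell$ entries. The correction for $S\subseteq W$ is $\sum_{S\subseteq X\subseteq W}\psi_{|S|}(X)$. Summing over supersets is an MPO of bond dimension 1, so Lemma 5 applies. The added cost per batch is $O^*(K_\ell+2^{s+r})$. This is $O^*(2^{s+r})$, by (12) or because $s+r=d$.

*Lower bound.* Put $M_1=M+K_\ell$. We prove that for every $M$ and every $\ell>d/2$,
$$Q=\Omega\big(\Phi_\ell(M_1)/d^2\big).\tag{13}$$
Fix $s\in[d/2,\ell]$. Let $r=r_s(M_1)$, let $\phi$ be the corresponding term of (4), and put $k=M_1+d+1\le(d+2)M_1$. If $r=d-s$, then $\phi=2^d$ and (6) suffices. Otherwise (12) gives
$$\phi\le d\,2^{s+r}\binom ds\Big/M_1.$$
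If $2k>\binom ds$, then $\phi=O(d^22^d)$ and (6) suffices again.

In the remaining case, take any $2k$ rows $R$ of size $s$ and any $H$ with $|H|<2^{s+r-1}$. Lemma 8 gives $\operatorname{rank}\mu[R,\overline H]>2k-M_1\ge k$. On these rows $F-\mu$ has rank at most $K_\ell$, so $\operatorname{rank}F[R,\overline H]\ge M+d+1$. Lemma 7 yields
$$Q\ge\frac{(2^{s+r-1}-1)\binom ds}{4k}=\Omega(\phi/d^2).$$
This proves (13). When $K_\ell\le M$, we have $M\le M_1\le2M$, and (12) gives $\Phi_\ell(M_1)\ge\Phi_\ell(M)/(2d)$. ∎

**Proof of Theorem 2.** *(b)* Let $k=\lceil(M+d+1)/c\rceil$, with $c$ from Lemma 9. If $k>\binom d\ell$, use (6). Otherwise apply Lemmas 7 and 9 to the top-order rows, with $h=2^{d-1}$.

For the matching query bound, each pass over $v$ accumulates a batch of scores, scaled by $(2d)!$. An accumulator has $O(\beta+d\log d)=O(\beta)$ bits, so a pass handles $\Omega(M)$ scores. Finally, $N_\ell\le2\binom d\ell$ for $\ell\le d/3$.

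*(a)* The upper bound is Lemma 5, applied to $\lceil N_\ell/M\rceil$ batches. For $\ell\le d/2$, the lower bound follows from (b) and $N_\ell\le(d+1)\binom d\ell$.

For $\ell>d/2$, take $s=\lceil d/2\rceil$, so that $\binom ds\ge N_\ell/(d+1)$. Set
$$k=4(d+1)^5(M+d+1),\qquad h=\big\lfloor2^d/(4(d+1)^4)\big\rfloor.\tag{14}$$
The hypothesis on $M$ implies $\ell<d$ and $k\le4^{d-\ell}$. If $k>\binom ds$, use (6). Otherwise Lemmas 10 and 11 give the rank required by Lemma 7, and
$$Q\ge\frac{h\binom ds}{2k}\ge\frac{2^dN_\ell}{M\,d^{O(1)}}.$$
Together with (6), this is the claimed bound. ∎

**Proof of Theorem 3.** Lemma 5 gives the upper bound. Up to row and column signs, (3) is the kernel $g_0(j)=(-1)^jp(j)$, with $U=[d]\setminus S$. By induction, $(-1)^jg_b(j)>0$ for all $b$ and $j$. Lemma 10 therefore applies with $\lambda=u=d-s$. Take $k$ and $h$ from (14), and conclude by Lemma 7 and (6) as above. ∎

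### A.7 The Exponent and Corollary 4

**Proof of Lemma 12.** At $\alpha=1/2$, the condition $\sigma<1$ forces $y<1$. The bracket in (5) then equals
$$1+y\big(1-\mathsf h(1/(2y))\big)>1.\tag{15}$$

For the upper bound, fix $\alpha$. If $y\,\mathsf h(\alpha/y)<\sigma$, then $y=1$ and the bracket equals 1. Otherwise put $p=\alpha/y\in[1/2,1)$ and $\kappa=2-\log3$. Since $\sigma=y\,\mathsf h(p)$, the claim becomes
$$\mathsf h(py)+y-\kappa y\,\mathsf h(p)<\log3.\tag{16}$$

Suppose $p\ge0.6$. Since $\kappa\,\mathsf h(0.6)>0.402$, concavity gives $\kappa\,\mathsf h(p)>1-p$ on $[0.6,1)$. The left side of (16) is then less than $\mathsf h(\alpha)+\alpha\le\log3$.

Suppose $p<0.6$. With $p$ fixed, the derivative of the left side in $y\in(0,1]$ is at least $0.6\log(2/3)+1-\kappa>0$. At $y=1$ its value is $1+(1-\kappa)\mathsf h(p)\le\log3$. Equality would require $y=1$ and $p=1/2$, which means $\sigma=1$. ∎

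**Proof of Corollary 4.** The upper bound is Lemma 5 with a single batch. Suppose $Q\le2^{d+o(d)}$. Theorem 2(b) gives $M\ge\binom d\ell2^{-o(d)}$, which settles the case $\ell\le d/2$.

For $\ell>d/2$ we have $K_\ell\le d\binom d\ell$, so $M+K_\ell\le M2^{o(d)}$. If $M+K_\ell\le2^{\sigma d}$ held infinitely often for a fixed $\sigma<1$, then (13) and (15), with $s=\lceil d/2\rceil$, would contradict the bound on $Q$. Hence $M\ge2^{d-o(d)}\ge N_\ell\,2^{-o(d)}$. ∎
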